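# The Cost of Approximate Twice-Universal Simulation of Tree Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Universal simulation from a training sequence is considered for tree sources with positive transition probabilities. The output has the same length $n$ as the training sequence, and its law may deviate from the source law by $O(n^{-\beta})$ in variational distance. For every tree $T$ and every $\beta>0$, the least mutual information between the two sequences is, to first order and for almost every source, $C_T(\beta)\log n$, where $C_T$ is an explicit piecewise linear function. The lower bound holds for simulators that know the tree, and it is approached arbitrarily closely by simulators that do not. For a finite-state tree with $K$ parameters, $C_T(\beta)=\frac K2\min\{\beta,1\}$. For every other tree the slope increases at $\beta=1/2$, and deviations smaller than $1/n$ still reduce the leading term. In that range the answer is arithmetic. For almost every source the gain ends at an exponent strictly between $1$ and $5/4$, whereas for rational transition probabilities it persists up to $3/2$. If the deviation bound is locally uniform, no source gains beyond $3/2$.

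## I. INTRODUCTION

A universal simulator receives a training sequence $X^n$ from an unknown source $P$ in a known family, together with random bits, and produces a sequence $Y^n$. Merhav and Weinberger [1] required that $Y^n$ have exactly the law $P$ and that $I(X^n;Y^n)$ be as small as possible. For a Markov model with $K$ parameters, the solution is a uniform draw from the type class of $X^n$, at a cost of about $\frac K2\log n$.

Martín, Merhav, Seroussi, and Weinberger [2], [3] achieved the same cost without knowing the Markov order. Their *twice-universal* scheme alters the probabilities of an exponentially improbable set of sequences. In [2] they conjectured that a simulator that knows the order cannot use such a deviation to lower the cost, and they named tree models [4] as the next case to study.

This paper determines how much a deviation is worth in every tree model. Given $\beta>0$, the simulator is held to two conditions:

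- **C1.** For each source $P$ in the model, the variational distance between the law of $Y^n$ and $P$ is $O(n^{-\beta})$.
- **C2.** Subject to C1, $I(X^n;Y^n)$ is as small as possible.

The variational distance is at most the probability of the set on which the two laws differ, which is the measure of deviation used in [2]. Our lower bound therefore applies to that measure too. Our schemes are claimed to satisfy only C1.

Tree models differ from Markov models because a type can contain more information than the parameter estimate. Martín, Seroussi, and Weinberger [5] showed that the number of type classes grows as $n^D$, where $D$ may exceed $K$. A draw from the type class then costs $\frac D2\log n$. We show that the $d=D-K$ additional coordinates have their own price, which passes through three regimes:

- **a.** For $\beta\le1/2$ they are free, and the optimal coefficient of $\log n$ is $K\beta/2$.
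- **b.** For $1/2\le\beta\le1$, each of them adds $(\beta-1/2)/2$.
- **c.** For $\beta>1$, the coefficient is governed by simultaneous rational approximation of the transition probabilities. It reaches $D/2$ at an exponent $\beta_T^*$, which exceeds $1$ unless the tree is a finite-state machine.

For the binary tree with leaves $1,00,010,110$, which has four parameters, the optimal coefficient for almost every source is
$$
C_T(\beta)=\begin{cases}2\beta,&\beta\le 1/2,\\ (10\beta-1)/4,&1/2\le\beta\le 11/10,\\ 5/2,&\beta\ge 11/10.\end{cases}\tag{1}
$$
Thus, read in variational distance and for almost every source, the conjecture of [2] holds for a tree model exactly when $\beta\ge\beta_T^*$. Our main contribution concerns trees that are not finite-state machines. No novelty is claimed for Markov models under the criterion of [2], [3].

Earlier work on approximate simulation [6] treats fidelity criteria that change the entropy at order $n$. Approximate co-sufficient sampling [7] resamples given a perturbed estimate, and is the closest precedent for our scheme. Sample amplification [8] and approximate sufficient statistics [9] also use variational distance, but optimize output length and storage, respectively. The additional coordinates are approximate ancillaries in the sense of [10]. We borrow Whittle's formula [11], Barker's acceptance rule [12], and the smoothing of lattice Gaussians [13], [14]. Lemma 3 is a Khintchine-type argument, and its maximum over subspaces resembles the formulas in [15].

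Section II defines $C_T$ and collects the tools. Section III proves the lower bound, Section IV gives a matching scheme, and Section V removes knowledge of the tree.

## II. PRELIMINARIES

The alphabet $\mathcal A$ has $\alpha\ge2$ symbols. Logarithms are natural, and $|\cdot|$ denotes Euclidean norm or cardinality.

A *tree* $T$ is given by a finite set $S$ of words, called leaves or states, such that every left-infinite sequence has exactly one suffix in $S$. Proper suffixes of leaves are *internal nodes*. The tree is a *finite-state machine* (FSM) if no word $sb$, with $s\in S$ and $b\in\mathcal A$, is internal. In that case the current state and symbol determine the next state.

Let $\Theta_T$ be the set of strictly positive conditional distributions $\theta(a|s)$. It has dimension $K=(\alpha-1)|S|$, and "almost every" refers to Lebesgue measure on it. The source $P_\theta$ emits $a$ with probability $\theta(a|s)$ when the past ends in $s$. The past before time $1$ is fixed and known.

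A *simulator* is a sequence of channels from $\mathcal A^n$ to $\mathcal A^n$. When $X^n\sim P_\theta$, let $\varepsilon_n(\theta)$ be the variational distance between the laws of $Y^n$ and $X^n$, and let $I_n(\theta)=I(X^n;Y^n)$. The simulator has *accuracy $\beta$ at $\theta$* if $\varepsilon_n(\theta)=O(n^{-\beta})$. Superscripts $n$ are omitted from now on.

We write $u\lesssim v$ if $|u|\le C(\log n)^Cv$ for some constant $C$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. Constants may depend on $T$, on fixed exponents, and on a compact set of parameters.

Fix $k\ge1$ at least the depth of $T$. The *Markov type* $F$ of a sequence counts, for $w\in\mathcal A^k$ and $a\in\mathcal A$, the number $F(wa)$ of times that $a$ follows $w$. It counts the edges of a walk in the de Bruijn graph, and it determines the last vertex of that walk. The *tree type* is $N=\Phi F$, where
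$$
(\Phi F)(s,a)=\sum_{w\text{ ending in }s}F(wa).
$$
Sequences with the same tree type are equiprobable and form a *type class*. We write $F(w)=\sum_aF(wa)$, and $u(s)=\sum_au(s,a)$ for $u\in\mathbb R^{S\times\mathcal A}$. The maximum-likelihood estimate is $\hat\theta(a|s)=N(s,a)/N(s)$.

Let $\Lambda_0$ be the lattice of integer circulations on the de Bruijn graph whose entries sum to zero. Its rank is $m=(\alpha-1)\alpha^k$. Markov types with the same last vertex lie in one coset of $\Lambda_0$. By Euler's theorem, every positive vector in that coset is such a type. Define
$$
\Lambda=\Phi\Lambda_0,\qquad V=\operatorname{span}\Lambda,\qquad D=\dim V,\qquad d=D-K.
$$
For $B\subseteq S$, let $V_B$ consist of the vectors of $V$ that vanish outside $B\times\mathcal A$. Put $D_B=\dim V_B$, $K_B=(\alpha-1)|B|$, and
$$
G(\beta)=\max_{B\subseteq S}\frac{(3-2\beta)D_B-K_B}{4}.
$$
The empty set is allowed, so $G\ge0$. The trade-off curve is
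$$
C_T(\beta)=\begin{cases}\frac12\left[K\beta+d\,(\beta-\frac12)_+\right],&0<\beta\le1,\\[2pt] \frac D2-G(\beta),&\beta\ge1.\end{cases}
$$
A second curve describes the most favorable sources. Set $\underline C_T(\beta)=C_T(\beta)$ for $\beta\le1$, and
$$
\underline C_T(\beta)=\frac D2-\frac{d\,(3-2\beta)_+}{4}\qquad(\beta\ge1).
$$
Finally, define the linear *score map*
$$
(Z_\theta u)(s,a)=u(s,a)-\theta(a|s)u(s).
$$

**Lemma 1.**

(a) For every $\theta$, the restriction of $Z_\theta$ to $V$ has rank $K$ and a kernel of dimension $d$. Moreover, $D_B-K_B\le d$ for all $B$. Hence $G(1)=d/4$, and both curves are continuous.

(b) $d=0$ if and only if $T$ is an FSM.

(c) $C_T(\beta)=D/2$ if and only if
$$
\beta\ge\beta_T^*:=\max_{B:\,D_B>0}\left(\frac32-\frac{K_B}{2D_B}\right).
$$
For an FSM, $\beta_T^*=1$. Otherwise $1<\beta_T^*<1+1/(2\alpha)$.

*Proof.* Let $\mu_\theta$ be the stationary distribution of $(k+1)$-tuples. The difference of two stationary distributions lies in the span of $\Lambda_0$.

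(a) The image of $Z_\theta$ lies in the $K$-dimensional space $\{u:u(s)=0\text{ for all }s\}$. Suppose $\theta'$ differs from $\theta$ only at state $s$. Then $Z_\theta\Phi(\mu_{\theta'}-\mu_\theta)$ is supported on $s$, where it is a positive multiple of $\theta'(\cdot|s)-\theta(\cdot|s)$. These vectors span that space. On $V_B$ the rank is at most $K_B$ and the kernel has dimension at most $d$.

(b) For an FSM, the vectors of $V$ are zero-sum circulations on a strongly connected graph with $|S|$ vertices and $\alpha|S|$ edges. Thus $D\le K$.

Otherwise, choose a leaf $s$ with $sb$ internal, and symbols $b'\ne b$ and $c'\ne c$. Modify the uniform source so that $b,b'$ have probabilities $1/\alpha\pm\delta$ after $cs$, and $1/\alpha\mp\delta$ after $c's$. The resulting chain on $\mathcal A^{|s|+1}$ is doubly stochastic. Hence, in stationarity, the next symbol is still uniform given any leaf.

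Let $u\in V$ be the image under $\Phi$ of the change in the stationary distribution. Then $Z_\theta u=0$ at the uniform $\theta$. The probability of $csb$ has changed, and it is a sum of probabilities of leaves because $sb$ is internal. So $u\ne0$, and $d\ge1$.

(c) The equivalence follows from the definitions. The bounds follow from (a), (b), and $D_B\le\alpha|B|-1$ for nonempty $B$. ∎

*Example.* For the leaves $1,00,010,110$, every $u\in V$ satisfies the independent equations
$$
u(1)=\sum_su(s,1),\qquad u(010)+u(110)=u(1,0),\qquad\sum_su(s)=0.
$$
By Lemma 1(b), they define $V$, and $D=5$. Take $\theta(1|s)=\frac12,\frac12,\frac14,\frac34$ in the listed order. The kernel of $Z_\theta$ on $V$ is spanned by a vector with state totals $4,-6,-7,9$. None is zero, so $D_B\le K_B$ for every proper subset $B$. This gives (1).

Let $\mathcal G_c$ be the set of real vectors $F$ with $|F-n\mu_\theta|\le c\sqrt n\log n$. Write $P_\theta(F)$ for the probability of a Markov type. For a positive type, put $\hat P(F)=P_{\hat\theta}(F)$.

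**Lemma 2.** For each $c>0$, uniformly on compact subsets of $\Theta_T$:

(a) $\Pr\{F(X)\notin\mathcal G_c\}$ is negligible.

(b) The types in $\mathcal G_c$ have $\lesssim n^{D/2}$ images under $\Phi$, and $H(N(X))=\frac D2\log n+O(\log\log n)$.

(c) For each last vertex, $\log\hat P$ extends to a smooth function on $\mathcal G_c$ whose derivatives of any fixed order $j\ge1$ are $\lesssim n^{-j/2}$.

*Proof.* (a) The $k$-step transition probabilities on $\mathcal A^k$ are bounded below. Therefore $EF=n\mu_\theta+O(1)$ and the Doob martingale of $F$ has bounded increments. Apply Azuma's inequality.

For the other parts we use Whittle's formula [11], with its cofactor evaluated by the matrix-tree theorem. The number of sequences of a positive type $F$ with last vertex $z$ is
$$
c_z(F)\prod_w\frac{F(w)!}{\prod_aF(wa)!}.\tag{2}
$$
Here $c_z(F)\in(0,1]$ is the sum, over spanning trees directed toward $z$, of the product of $F(wa)/F(w)$ over the edges of the tree.

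(b) The images lie in a ball of radius $\lesssim\sqrt n$ and in finitely many cosets of $\Lambda$. This gives the count and the upper bound on the entropy. By (2) and Stirling's formula, $P_\theta(F)=O(n^{-m/2})$ on $\mathcal G_c$. Each tree type has $\lesssim n^{(m-D)/2}$ preimages there, and so receives mass $\lesssim n^{-D/2}$ from $\mathcal G_c$. The lower bound follows.

(c) Multiply (2) by $\prod\hat\theta(a|s)^{N(s,a)}$ and replace factorials by gamma functions. Derivatives of the logarithm of order $j\ge2$ are $O(n^{1-j})$. If $w$ ends in $s$, the derivative with respect to $F(wa)$ is
$$
\log\hat\theta(a|s)-\log\frac{F(wa)}{F(w)}+O(1/n)\lesssim n^{-1/2}.\qquad∎
$$

Both the converse and the scheme involve the same set of displacements of the type. For $0<\beta\le3/2$, define
$$
r_\beta=n^{(1-\beta)/2},\qquad R_\beta=n^{\min\{1/2,\,(3-2\beta)/4\}},
$$
$$
\nu_n(\theta)=\#\{\Delta\in\Lambda:\ |Z_\theta\Delta|\le r_\beta\log^3n,\ \ |\Delta|\le R_\beta\log^3n\}.
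$$

**Lemma 3.** Fix $0<\beta\le3/2$. Then $\nu_n(\theta)\lesssim n^{D/2-\underline C_T(\beta)}$ for every $\theta$, and $\nu_n(\theta)\lesssim n^{D/2-C_T(\beta)}$ for almost every $\theta$.

*Proof.* Splitting $V$ into the kernel of $Z_\theta$ and a complement gives $\nu_n\lesssim(1+r_\beta)^KR_\beta^d$. This is the first claim, and also the second when $\beta\le1$.

Let $\beta>1$. Put $r=2r_\beta\log^3n$ and $R=2R_\beta\log^3n$, and take $n$ so large that $r<1$. We integrate over $\theta$ the number of $\Delta\in\Lambda$ with $|Z_\theta\Delta|\le r$ and $|\Delta|\le R$.

A vector $\Delta$ can contribute only if $|\Delta(s,a)|\le|\Delta(s)|$ for all $s,a$. The set of $\theta$ for which it contributes has volume at most
$$
\prod_{s:\,\Delta(s)\ne0}\bigl(2r/|\Delta(s)|\bigr)^{\alpha-1}.
$$
Let $j_s$ be the number of binary digits of $|\Delta(s)|$, with $j_s=0$ if $\Delta(s)=0$. Then $j_s\le J$ for an integer $J$ with $2^J=\Theta(R)$. Fix the profile $(j_s)$ and put $B_j=\{s:j_s\ge j\}$. The volume above is
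$$
O\Bigl(r^{K_{B_1}}\prod_{j=1}^J2^{-K_{B_j}}\Bigr).
$$

To count the vectors with this profile, order the states by decreasing $j_s$, and let $S_i=\{s_1,\dots,s_i\}$. Given the coordinates outside $S_i$, the row $\Delta(s_i,\cdot)$ lies in an affine space of dimension $e_i=D_{S_i}-D_{S_{i-1}}$. It therefore has $O(2^{j_{s_i}e_i})$ possible values. Since $\sum_ij_{s_i}e_i=\sum_jD_{B_j}$, there are $O(\prod_j2^{D_{B_j}})$ vectors in all.

Because $r<1$ and $B_j\subseteq B_1$, the contribution of the profile is at most a constant times
$$
\prod_{j=1}^J\left[r^{K_{B_j}}\,2^{J(D_{B_j}-K_{B_j})}\right]^{1/J}
\lesssim\max_B\,r^{K_B}R^{D_B-K_B}\lesssim n^{G(\beta)}.
$$
There are $\lesssim1$ profiles, so the integral is $\lesssim n^{G(\beta)}$. Apply Markov's inequality, with a further factor $\log^2n$, and the Borel–Cantelli lemma along $n=2^i$. The factors $2$ in $r$ and $R$ cover the intermediate values of $n$. ∎

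## III. THE LOWER BOUND

**Theorem 1 (Converse).** Fix a tree $T$, an exponent $\beta>0$, and a simulator, which may depend on both.

(a) If the simulator has accuracy $\beta$ at every $\theta\in\Theta_T$, then for almost every $\theta$,
$$
\liminf_{n\to\infty}\frac{I_n(\theta)}{\log n}\ge C_T(\beta).
$$

(b) If it has accuracy $\beta$ uniformly in a neighborhood of a given $\theta\in\Theta_T$, then at that $\theta$,
$$
\liminf_{n\to\infty}\frac{I_n(\theta)}{\log n}\ge\underline C_T(\beta).
$$

Part (a) assumes no uniformity in $\theta$. In particular, it covers the exponentially small deviations of [2], for which it gives the full cost $\frac D2\log n$. The proof shows that an accurate simulator can move the score by only about $r_\beta$, and the whole type by only about $R_\beta$.

*Proof.* Both curves are constant from $3/2$ on, so assume $\beta\le3/2$. Put $\tau=1/(\sqrt n\log n)$ and $\epsilon=n^{-\beta}$.

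*Step 1: nearby sources.* Fix a symbol $a_0$. For $s\in S$ and $a\ne a_0$, let $\theta^t$ be obtained by multiplying $\theta(a|s)$ by $e^t$ and renormalizing at $s$. We need the following property of $\theta$: for all large $n$, the deviation is $O(\epsilon)$ at $\theta$ and, for each pair $(s,a)$, at $\theta^{t_+}$ and $\theta^{t_-}$ for some $t_+\in[\tau/2,\tau]$ and $t_-\in[-\tau,-\tau/2]$.

In case (b) this is immediate. In case (a), the closed sets
$$
\{\theta:\varepsilon_n(\theta)\le Mn^{-\beta}\text{ for all }n\},\qquad M=1,2,\dots,
$$
cover $\Theta_T$. In the coordinates $\log[\theta(a|s)/\theta(a_0|s)]$, the curves $\theta^t$ are coordinate lines. By Fubini's theorem and Lebesgue's density theorem, almost every point of each set is a density point of that set along every coordinate line. Such a point has the required property.

*Step 2: two moment bounds.* Let $X\sim P_\theta$, and call a sequence *typical* if its Markov type is in $\mathcal G_1$. Write
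$$
\langle U\rangle=E\bigl[U\,\mathbf 1\{X,Y\text{ typical}\}\bigr],\qquad\Delta=N(X)-N(Y).
$$
By accuracy at $\theta$, both sequences are typical with probability $1-O(\epsilon)$. For any function $h$ that is $O(1)$ on typical sequences, it also gives
$$
\langle h(X)-h(Y)\rangle=O(\epsilon).\tag{3}
$$

Fix $(s,a)$ and $t\in\{t_+,t_-\}$. The likelihood ratio $\rho=P_{\theta^t}/P_\theta$ satisfies
$$
\log\rho(x)=t\,(Z_\theta N(x))(s,a)-\psi(t)N(x)(s),
$$
where $\psi(t)=\log[1+\theta(a|s)(e^t-1)]-t\theta(a|s)=\Theta(t^2)$. Since $Z_\theta\Phi\mu_\theta=0$, we have $\log\rho=O(1)$ on typical sequences. The atypical sequences have negligible probability under $P_{\theta^t}$ as well, because $|\mu_{\theta^t}-\mu_\theta|=O(\tau)$.

Let $\varphi$ be bounded by $1$ and vanish on atypical sequences. Accuracy at $\theta^t$, applied to $\varphi/\rho$, and accuracy at $\theta$, applied to $\varphi$, give
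$$
E\bigl[\varphi(Y)\rho(X)/\rho(Y)\bigr]=E\varphi(X)+O(\epsilon)=E\varphi(Y)+O(\epsilon).
$$
Discarding atypical $X$ changes this negligibly. Thus
$$
\langle\varphi(Y)(e^{\zeta_t}-1)\rangle=O(\epsilon),\qquad
\zeta_t=t\,(Z_\theta\Delta)(s,a)-\psi(t)\Delta(s).\tag{4}
$$
By (3) with $h=\log\rho$, we have $\langle\zeta_t\rangle=O(\epsilon)$. On typical pairs $\zeta_t$ is bounded, so $e^{\zeta_t}-1-\zeta_t=\Theta(\zeta_t^2)$. Using (4) first with $\varphi=1$ on the typical set, and then with general $\varphi$, we obtain
$$
\langle\zeta_t^2\rangle=O(\epsilon),\qquad\langle\varphi(Y)\zeta_t\rangle=O(\epsilon).\tag{5}
$$

In the combination $|t_-|\zeta_{t_+}+t_+\zeta_{t_-}$ the score cancels, leaving $-\Theta(\tau^3)\Delta(s)$. Hence
$$
\langle\varphi(Y)\Delta(s)\rangle=O(\epsilon\tau^{-2}).\tag{6}
$$
Now let $h(x)=N(x)(s)-n(\Phi\mu_\theta)(s)$, which is $O(1/\tau)$ on typical sequences. Then
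$$
\Delta(s)^2=h(X)^2-h(Y)^2-2h(Y)\Delta(s).
$$
Equations (3) and (6) give $\langle\Delta(s)^2\rangle=O(\epsilon\tau^{-3})$. Substituting into the first bound of (5) gives $\langle(Z_\theta\Delta)(s,a)^2\rangle=O(\epsilon\tau^{-2})$. Each row of $Z_\theta\Delta$ sums to zero, so the same bound holds for $a=a_0$. Altogether,
$$
\langle|Z_\theta\Delta|^2\rangle=O(\epsilon\tau^{-2}),\qquad
\langle|\Delta|^2\rangle=O(\epsilon\tau^{-3}).\tag{7}
$$

*Step 3: counting.* Typical pairs also satisfy $|\Delta|=O(1/\tau)$. Together with (7) and Markov's inequality, this shows that
$$
|Z_\theta\Delta|\le r_\beta\log^2n,\qquad|\Delta|\le R_\beta\log^2n
$$
with probability $1-O(1/\log n)$.

Given $Y$ and the last vertex of $X$, the vector $\Delta$ lies in one coset of $\Lambda$. That coset has at most $\nu_n(\theta)$ points satisfying these bounds, as one sees by subtracting one such point from the others. The total number of types is polynomial in $n$. Therefore
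$$
H(N(X)\mid Y)\le\log\nu_n(\theta)+O(1).
$$
Since $I_n(\theta)\ge H(N(X))-H(N(X)\mid Y)$, Lemmas 2(b) and 3 complete the proof. ∎

## IV. THE SIMULATION SCHEME

**Theorem 2 (Direct).** Fix $T$, $\beta>0$, and $\eta>0$. For each statement below there is a simulator that satisfies it and has accuracy $\beta$ uniformly on compact subsets of $\Theta_T$.

(a) $\limsup_n I_n(\theta)/\log n\le C_T(\beta)+\eta$ for almost every $\theta$, and for every $\theta$ if $\beta<1$.

(b) $\limsup_n I_n(\theta)/\log n\le\underline C_T(\beta)+\eta$ for every $\theta$ with rational entries.

Thus neither curve in Theorem 1 can be raised. The scheme performs a short random walk on types, along directions that change $\hat\theta$ very little, and then draws from the type class it has reached.

The construction uses a nonzero sublattice $\Lambda'\subseteq\Lambda$, with span $V'$, and scales $0<r\le R$ with $1\le R\le n^{1/2-\delta}$ for a fixed $\delta>0$. Define
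$$
q_\theta(u)=\frac{|Z_\theta u|^2}{r^2}+\frac{|u|^2}{R^2},\qquad
\Psi_\theta=\sum_{\Delta\in\Lambda'}e^{-q_\theta(\Delta)},\qquad
\gamma_\theta(\Delta)=\frac{e^{-q_\theta(\Delta)}}{\Psi_\theta}.
$$
Let $q_\theta^*$ be the dual quadratic form on $V'$. Poisson summation gives
$$
\Psi_\theta=\frac{\int_{V'}e^{-q_\theta}}{\operatorname{covol}\Lambda'}\sum_{\xi\in(\Lambda')^*}e^{-\pi^2q_\theta^*(\xi)}.\tag{8}
$$
Applying this to $tq_\theta$ yields, for $0<t\le1$ and $y>0$,
$$
\sum_{\Delta\in\Lambda'}e^{-tq_\theta(\Delta)}\le t^{-D/2}\Psi_\theta,\qquad
\gamma_\theta\{q_\theta>y\}\le2^{D/2}e^{-y/2}.\tag{9}
$$
The triangle inequality gives
$$
\sqrt{q_{\theta'}}\le\bigl(1+C|\theta'-\theta|R/r\bigr)\sqrt{q_\theta}.\tag{10}
$$

The *plain* scheme uses the cutoff $\chi\equiv1$. The *guarded* scheme switches the walk off where the lattice is badly placed. To define its cutoff, let $\lambda(\theta)$ be the minimum of $\sqrt{q_\theta^*}$ over nonzero vectors of $(\Lambda')^*$. Let $\kappa$ be the largest rank of $Z_\theta|_{V'}$ over $\theta\in\Theta_T$, and let $\sigma(\theta)$ be the $\kappa$-th largest singular value of this map. Put
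$$
\chi(\theta)=\phi\bigl(\lambda(\theta)/\log n\bigr)\,\phi\bigl(\sigma(\theta)\log n\bigr),\qquad
\phi(x)=\min\{1,(x-1)_+\}.
$$
By (10) and the Lipschitz continuity of singular values, both cutoffs satisfy
$$
|\chi(\theta')-\chi(\theta)|\lesssim|\theta'-\theta|R/r.\tag{11}
$$

Set $\omega_\theta(\Delta)=\chi(\theta)\gamma_\theta(\Delta)\mathbf 1\{q_\theta(\Delta)\le\log^2n\}$. Since $\Lambda$ is free, there is a homomorphism $\iota:\Lambda\to\Lambda_0$ with $\Phi\iota$ the identity. For positive Markov types $F$ and $F'=F+\iota\Delta$, where $0\ne\Delta\in\Lambda'$, with estimates $\hat\theta$ and $\hat\theta'$, define
$$
\Gamma(F,F')=\min\{\omega_{\hat\theta}(\Delta),\omega_{\hat\theta'}(\Delta)\}\,b_F(\Delta),\qquad
b_F(\Delta)=\frac{\hat P(F')}{\hat P(F)+\hat P(F')}.
$$
The remaining probability is assigned to staying at $F$. Types that are not positive never move. The kernel $\Gamma$ is reversible with respect to $\hat P$.

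The simulator starts at $F(X)$ and makes $\lceil\log^2n\rceil$ steps of $\Gamma$. If it ends at $F''$, it outputs a uniformly drawn sequence of tree type $\Phi F''$.

**Lemma 4.**

(a) Uniformly on compact subsets of $\Theta_T$,
$$
\varepsilon_n(\theta)\lesssim
\begin{cases}
rR/n+R^2/n^{3/2}&\text{for the plain scheme},\\
r^2/n+R^2/n^{3/2}&\text{for the guarded scheme}.
\end{cases}
$$

(b) Fix $\theta$ and $g>0$. Suppose that, for every constant $c$ and all large $n$, we have $\chi(\theta')=1$ and $\Psi_{\theta'}\ge n^g$ whenever $|\theta'-\theta|\le cn^{-1/2}\log n$. Then
$$
I_n(\theta)\le(D/2-g)\log n+O(\log\log n).
$$

*Proof.* (a) The final draw maps the law of $F(X)$ to $P_\theta$, and channels do not increase variational distance. It therefore suffices to bound $\|P_\theta\Gamma-P_\theta\|_1$ for one step.

A step has length $\lesssim R$. By Lemma 2(a), types outside $\mathcal G_2$ contribute negligibly. For $F\in\mathcal G_2$, put $f=P_\theta/\hat P$. Reversibility gives
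$$
\frac{(P_\theta\Gamma)(F)}{P_\theta(F)}-1=\sum_{F'}\Gamma(F,F')\left(\frac{f(F')}{f(F)}-1\right).\tag{12}
$$

Consider a displacement with $q_{\hat\theta}(\Delta)\le\log^2n$, and put $N'=N+\Delta$. Then
$$
\hat\theta'(a|s)-\hat\theta(a|s)=\frac{(Z_{\hat\theta}\Delta)(s,a)}{N'(s)}\lesssim\frac rn.\tag{13}
$$
Writing $\mathrm{KL}$ for divergence, we have the exact identity
$$
\log\frac{f(F')}{f(F)}=-\ell(\Delta)-\sum_sN'(s)\,\mathrm{KL}\bigl(\hat\theta'(\cdot|s)\,\|\,\hat\theta(\cdot|s)\bigr),
$$
where $\ell(u)=\sum_{s,a}u(s,a)\log[\hat\theta(a|s)/\theta(a|s)]$. Decomposing $u$ gives
$$
\ell(u)=\sum_{s,a}(Z_{\hat\theta}u)(s,a)\log\frac{\hat\theta(a|s)}{\theta(a|s)}
+\sum_su(s)\,\mathrm{KL}\bigl(\hat\theta(\cdot|s)\,\|\,\theta(\cdot|s)\bigr).
$$
As $|\hat\theta-\theta|\lesssim n^{-1/2}$, it follows that
$$
\ell(u)\lesssim|Z_{\hat\theta}u|/\sqrt n+|u|/n.\tag{14}
$$
Combining (13) and (14),
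$$
\frac{f(F')}{f(F)}-1+\ell(\Delta)\lesssim\frac{r^2}{n}+\frac{R^2}{n^2}.\tag{15}
$$

Next we remove the minimum from $\Gamma$. By (10) and (13), the forms $q_{\hat\theta'}$ and $q_{\hat\theta}$ agree up to a relative error $\lesssim R/n$. By (9), so do $\gamma_{\hat\theta'}(\Delta)$ and $\gamma_{\hat\theta}(\Delta)$. The cutoffs differ by $\lesssim R/n$, by (11). The two truncations can disagree only where $q_{\hat\theta}>\frac12\log^2n$, a set of negligible mass. Hence
$$
\sum_\Delta\bigl|\min\{\omega_{\hat\theta}(\Delta),\omega_{\hat\theta'}(\Delta)\}-\omega_{\hat\theta}(\Delta)\bigr|\lesssim R/n.\tag{16}
$$
Multiplying (16) by the bound $r/\sqrt n+R/n$ from (14) gives an error of the size in (15). Up to such an error, (12) therefore equals $-M$, where
$$
M=\sum_\Delta\omega_{\hat\theta}(\Delta)\,b_F(\Delta)\,\ell(\Delta).
$$

By Lemma 2(c), $b_F$ is smooth on $|\Delta|\le\sqrt n$, its $j$-th derivatives are $\lesssim n^{-j/2}$, and $b_F(0)=1/2$. Since $\omega_{\hat\theta}$ is even and $\ell$ is odd, we may replace $b_F$ by $b_F-1/2$ in $M$. This gives
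$$
M\lesssim\frac R{\sqrt n}\left(\frac r{\sqrt n}+\frac Rn\right),
$$
which proves the bound for the plain scheme.

For the guarded scheme we may assume $\chi(\hat\theta)>0$. Replace $b_F(\Delta)$ by its Taylor polynomial $p(\Delta/\sqrt n)$. The coefficients of $p$ are $\lesssim1$. Since $R\le n^{1/2-\delta}$, a fixed degree makes the error $O(n^{-4})$. By (9), the truncation can then be removed at negligible cost.

Let $U$ be the continuous Gaussian vector on $V'$ with density proportional to $e^{-q_{\hat\theta}}$. In coordinates in which $q_{\hat\theta}$ is the squared norm, distinct dual lattice vectors are at least $\log n$ apart. By Poisson summation, each moment of $\gamma_{\hat\theta}$ of fixed degree $j$ differs from that of $U$ by
$$
O\Bigl(\sum_{\xi\ne0}(1+|\xi|)^je^{-\pi^2|\xi|^2}\Bigr),
$$
which is negligible. It remains to bound $E[p(U/\sqrt n)\ell(U)]$.

Write $U=U_0+U_1$, with $U_0$ in the kernel of $Z_{\hat\theta}|_{V'}$ and $U_1$ orthogonal to it. These components are independent and centered. Every nonzero singular value exceeds $1/\log n$, so in every fixed moment $|U_0|\lesssim R$ and $|U_1|\lesssim r$. By (14), $\ell(U_0)\lesssim R/n$ and $\ell(U_1)\lesssim r/\sqrt n$ in the same sense. Therefore
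$$
E[p(U/\sqrt n)\ell(U_0)]=E\bigl[(p(U/\sqrt n)-p(0))\,\ell(U_0)\bigr]\lesssim R^2/n^{3/2},
$$
$$
E[p(U/\sqrt n)\ell(U_1)]=E\bigl[(p(U/\sqrt n)-p(U_0/\sqrt n))\,\ell(U_1)\bigr]\lesssim r^2/n.
$$
This proves the bound for the guarded scheme.

(b) A walk starting in $\mathcal G_1$ stays in $\mathcal G_2$. There $b_F=1/2+o(1)$ for all allowed moves and $\gamma_{\hat\theta}\le n^{-g}$. By (9) and (16), each step moves with probability at least $1/3$. Each particular move has probability at most $n^{-g}$, and distinct moves lead to distinct tree types.

Summing over the time of the last move, any prescribed final tree type has conditional probability at most
$$
(2/3)^{\log^2n}+\lceil\log^2n\rceil\,n^{-g}.
$$
Thus $H(N(Y)\mid X)\ge g\log n-O(\log\log n)$. The count in Lemma 2(b) gives $H(N(Y))\le\frac D2\log n+O(\log\log n)$. Finally, $I(X;Y)=I(X;N(Y))$. ∎

*Proof of Theorem 2.* A draw from the type class of $X$ is exact and costs $H(N(X))$. By Lemma 2(b), it suffices whenever the target coefficient exceeds $D/2$. We may therefore assume $\beta<3/2$. Let $\delta>0$ be sufficiently small, and put $R=n^{-\delta}R_\beta$.

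For part (a), use the guarded scheme with $r=n^{-\delta}r_\beta$. Lemma 4(a) gives $\varepsilon_n\lesssim n^{-\beta-2\delta}$, so the accuracy requirement holds. Take $\Lambda'=\Lambda\cap V_B$, with $B$ chosen below. The map $Z_\theta|_{V_B}$ has bounded norm and rank at most $K_B$, and $r\le R$. Diagonalizing $q_\theta$ and using (8), we obtain, for every $\theta$,
$$
\Psi_\theta\ge\frac{\int_{V_B}e^{-q_\theta}}{\operatorname{covol}\Lambda'}\ge c\,r^{K_B}R^{D_B-K_B}.\tag{17}
$$
It remains to choose $B$ and to check that the guard is open.

*The case $\beta<1$.* Take $B=S$. Since $q_\theta(u)\le C|u|^2/r^2$, we have $\lambda(\theta)\ge cr$, which is a positive power of $n$. By Lemma 1(a), $\sigma$ is bounded below on compact sets. Hence $\chi=1$ near every fixed $\theta$ for large $n$. The exponent in (17) is $D/2-C_T(\beta)-D\delta$, and Lemma 4(b) applies.

*The case $1\le\beta<3/2$.* Put $\beta'=\beta+4\delta<3/2$, and let $B$ attain $G(\beta')$. If $G(\beta')=0$, continuity of $G$ shows that the exact scheme suffices. Assume $G(\beta')>0$.

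The form $q'_\theta=n^{2\delta}q_\theta$ has scales $r_{\beta'}$ and $R_{\beta'}$. By Lemma 3 and the tail bound in (9), its Gaussian sum is $\lesssim n^{G(\beta')}$ for almost every $\theta$. By the calculation in (17), its Gaussian integral is at least $cn^{G(\beta')}$. Thus the dual sum in (8), for $q'_\theta$, is $\lesssim1$.

If $\lambda'$ is the length of a shortest nonzero dual vector for $q'_\theta$, the multiples of that vector alone contribute at least $1/(\sqrt\pi\lambda')$. Hence $1/\lambda'\lesssim1$, and for large $n$,
$$
\lambda(\theta)=n^\delta\lambda'\ge n^{\delta/2}.
$$
Here $R/r=n^{1/4}$. By (10), $\lambda$ changes only by a factor $1+o(1)$ within distance $O(n^{-1/2}\log n)$ of $\theta$. Also $\sigma(\theta)>0$ for almost every $\theta$, because the minors of $Z_\theta|_{V_B}$ are polynomials in $\theta$.

So $\chi=1$ throughout the required neighborhood. By (17), Lemma 4(b) applies with $g=G(\beta')$. Taking $\delta$ small proves part (a).

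For part (b), only $1\le\beta<3/2$ and $d>0$ remain. Use the plain scheme with $\Lambda'=\Lambda$ and $r=Rn^{-1/2}\log n$. Lemma 4(a) gives $\varepsilon_n\lesssim R^2/n^{3/2}=n^{-\beta-2\delta}$.

If $\theta$ is rational, $\Lambda\cap\ker Z_\theta$ has rank $d$, so it contains at least $cR^d$ vectors of norm at most $R$. For $|\theta'-\theta|=O(n^{-1/2}\log n)$, each of them has $|Z_{\theta'}\Delta|=O(r)$, and hence $q_{\theta'}(\Delta)=O(1)$. Therefore $\Psi_{\theta'}\ge c'R^d$. Lemma 4(b) applies with any positive $g<d(3-2\beta)/4-d\delta$. ∎

## V. THE TWICE-UNIVERSAL SETTING

The following theorem shows that the curve $C_T$ does not change when the tree is unknown. As in [2], the accuracy guarantee is for each fixed source.

**Theorem 3.** For every $\beta>0$ and $\eta>0$, there is a single simulator that has accuracy $\beta$ at every tree source over $\mathcal A$ with positive transition probabilities, and that satisfies
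$$
\limsup_{n\to\infty}\frac{I_n(\theta)}{\log n}\le C_T(\beta)+\eta
$$
for every tree $T$ and almost every $\theta\in\Theta_T$.

*Proof.* We follow the plug-in approach of [2]. Let $k_n=\lceil\log\log n\rceil$. Declare a word internal if it is a suffix of two observed contexts of length $k_n$ whose empirical next-symbol distributions are more than $n^{-1/4}$ apart. These words are closed under taking suffixes, so they define a tree $\hat T$. Apply the simulator of Theorem 2(a) for $\hat T$.

Fix a source, and let $T$ be its minimal tree. Given any past, each word of length $k_n$ appears next with probability at least $(\log n)^{-C}$. Applying Azuma's inequality to disjoint blocks shows that, outside an event of negligible probability, every such context occurs at least $n/(\log n)^{C'}$ times.

Once $k_n$ exceeds the depth of $T$, a transition count minus its true conditional probability times the context count is a martingale with bounded increments. A second application of Azuma's inequality shows that all empirical conditional probabilities are within $\lesssim n^{-1/2}$ of the true ones, again outside a negligible event. Thus $\Pr\{\hat T\ne T\}$ is negligible.

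The joint law of $(X,Y)$ consequently differs negligibly from that produced by the simulator that knows $T$. Accuracy is preserved. The mutual information changes by $o(1)$, by continuity of entropy on a set of $\alpha^{2n}$ elements. Finally, every tree is minimal for almost every parameter in its model. ∎

Theorems 1 and 3 determine the leading term for almost every source, and Theorems 1(b) and 2(b) determine it for every rational source under locally uniform accuracy. They do not determine the lower-order terms, or the optimum at exceptional irrational sources when $1\le\beta<3/2$.
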